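# Tight Approximation Ratios for Decentralized Non-monotone Submodular Maximization with Unlimited Local Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for decentralized online continuous submodular maximization (D-OCSM) compete with only a fraction of the optimal reward. The usual justification is that even one DR-submodular function is hard to maximize, which leaves open what a network can do when each learner can solve its own problem exactly. We settle this question for non-monotone functions over a general convex set $\mathcal K\subseteq[0,1]^d$. Suppose that $n$ learners see their local functions in full and have unlimited computation, and let $\nu=\min_{\mathbf x\in\mathcal K}\|\mathbf x\|_\infty$. The best ratio achievable with polynomial communication is exactly $\max\{(1-\nu)/4,\,1/n\}$. Exceeding it by $\epsilon$ takes $2^{\epsilon^{O(1)}d}$ bits, even on the complete graph and with functions that never change. More generally, every achievable weighted guarantee is dominated by a lottery between reducing to convex optimization and following a single learner. For downward-closed sets, we rule out every ratio above $n/(2n-1)$. The main tool is a family of non-monotone submodular functions in which exponentially many solutions can be switched on or off independently.

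## 1 Introduction

In D-OCSM, $n$ learners occupy the nodes of a connected graph and play for $T$ rounds. In round $t$, learner $i$ picks a point $\mathbf x_t^i$ in a convex set $\mathcal K\subseteq[0,1]^d$. It then receives a non-negative DR-submodular function $f_t^i$ and sends a message to its neighbors. Its decision is scored by the sum $f_t=\sum_{j=1}^nf_t^j$, which no learner sees. Performance is measured by the $\alpha$-regret

$$\mathrm{Reg}(T,i,\alpha)=\alpha\max_{\mathbf y\in\mathcal K}\sum_{t=1}^Tf_t(\mathbf y)-\sum_{t=1}^Tf_t(\mathbf x_t^i).$$

For non-monotone functions over general convex sets, the standard ratio is $\alpha=(1-\nu)/4$, where $\nu=\min_{\mathbf x\in\mathcal K}\|\mathbf x\|_\infty$. Wan et al. (2026) attain it by a reduction to decentralized online convex optimization (D-OCO), and so inherit the best regret bounds of the convex problem. Those bounds are sublinear in $T$. The factor $\alpha$, by contrast, gives up at least three quarters of the benchmark, so it is the main loss in the guarantee.

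This loss is normally attributed to the hardness of the centralized problem (Mualem and Feldman, 2023). That explanation is incomplete in two ways. First, it concerns algorithms that can only evaluate the objective, whereas a learner who owns a function may know it completely. Second, it does not involve the network. A single learner with unlimited computation achieves $\alpha=1$, and centralized hardness cannot say how much of this survives when the objective is split among $n$ learners. We therefore ask whether a network of such learners can do better than the reduction to D-OCO.

We answer this question for every $n$ and $\nu$.

- First, the best ratio achievable with polynomial communication is $\max\{(1-\nu)/4,1/n\}$. Once $n\ge4/(1-\nu)$, the ratio of the reduction is therefore optimal even among learners with unlimited computation. The lower bound needs no complexity assumption.
- Second, we characterize the guarantees that assign a separate ratio $\alpha_j$ to the reward of each learner. Such a vector is achievable exactly when it is dominated by a convex combination of $\frac{1-\nu}{4}\mathbf 1$ and the unit vectors $\mathbf e_1,\dots,\mathbf e_n$.
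- Finally, over downward-closed sets, no ratio above $n/(2n-1)$ is achievable. We have no matching algorithm in this case, but the remaining gap falls below $0.036$ as $n\to\infty$.

Table 1 places these results next to earlier ones.

**Table 1.** Approximation ratios for non-monotone functions. Abbreviations: convex → cvx, downward-closed → dc.

| $\mathcal K$ | Reference | Limited resource | Ratio |
|---|---|---|---|
| cvx | Wan et al. (2026) | gradients and communication | at least $(1-\nu)/4$ |
| cvx | Mualem and Feldman (2023) | value queries | at most $(1-\nu)/4$ |
| cvx | Corollary 1 | communication only | exactly $\max\{(1-\nu)/4,1/n\}$ |
| cvx & dc | Aggarwal and Du (2026) | gradient queries | at least $2\sqrt3-3>0.4641$ |
| cvx & dc | Aggarwal and Lu (2026) | value and gradient queries | at most $0.4705$ |
| cvx & dc | Theorem 3 | communication only | at most $n/(2n-1)$ |

## 2 Related Work

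We review algorithms for D-OCSM first, and then lower bounds for submodular maximization.

### 2.1 Decentralized Online Continuous Submodular Maximization (D-OCSM)

Early algorithms treated monotone functions (Zhu et al., 2021; Zhang et al., 2023). Lu et al. (2025) covered non-monotone functions at the ratio $(1-\nu)/4$. Wan et al. (2026) improved the dependence on the network by combining the boosting inequality of Zhang et al. (2024) with D-OCO algorithms. They also obtained the ratio $1/e$ over downward-closed sets. Lu et al. (2026) then reached $\tilde O(\sqrt T)$ regret at both ratios using a separation oracle. In the centralized downward-closed problem, Aggarwal and Du (2026) gave a linearization with ratio $2\sqrt3-3$.

### 2.2 Lower Bounds for Submodular Maximization

Query lower bounds for non-monotone functions come mostly from the symmetry-gap method (Feige et al., 2011; Vondrák, 2013). With it, Mualem and Feldman (2023) proved that $(1-\nu)/4$ is optimal in the value-oracle model, and Aggarwal and Lu (2026) obtained the downward-closed bound in Table 1. These instances hide one short secret, such as a partition of the coordinates. A learner who knows its function can announce that secret, so they give no exponential communication bound.

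The closest communication result is due to Dobzinski and Vondrák (2013). They introduced monotone multi-peak functions, which are large on a chosen collection of sets. From these they derived hardness of $1-1/(2e)$ for welfare maximization and of $3/4$ for combinatorial public projects, that is, for maximizing a sum of monotone functions under a cardinality constraint. Balcan and Harvey (2018) constructed matroid rank functions that are small on a chosen collection of nearly disjoint sets. The use of multi-party disjointness to prove inapproximability goes back at least to Nisan (2002).

**Discussions.** We borrow the idea of programmable high and low sets from Dobzinski and Vondrák and from Balcan and Harvey. Our underlying gap is the directed-cut example of Vondrák (2013), on which Mualem and Feldman also build. Absorbing small Hessian errors with a concave term is a device from the symmetry-gap method. What is new is a construction that has negative marginal values, lets many high and low sets interact at one point, and preserves the full gap. We know of no earlier tight communication bound for this problem.

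## 3 Main Results

After fixing the model, we give an algorithm and then a matching lower bound. Proofs are in the appendices.

### 3.1 Preliminaries

Vector inequalities are coordinatewise, $\|\cdot\|$ is the Euclidean norm, and $\log$ has base 2. A differentiable function $f$ is DR-submodular if $\mathbf x\le\mathbf y$ implies $\nabla f(\mathbf x)\ge\nabla f(\mathbf y)$. A set function $\phi$ is submodular if $\phi(S)+\phi(S')\ge\phi(S\cup S')+\phi(S\cap S')$ for all $S,S'$. Its multilinear extension is $\Phi(\mathbf x)=\mathbb E[\phi(S)]$, where $S$ contains each $i$ independently with probability $x_i$. This extension is DR-submodular.

**Assumption 1.** The set $\mathcal K\subseteq[0,1]^d$ is nonempty, compact, convex, and known to all learners.

**Assumption 2.** The functions $f_t^j:[0,1]^d\to[0,1]$ are fixed before play begins. Each is continuously differentiable and DR-submodular, with $\|\nabla f_t^j\|\le G$ for a known $G\ge1$.

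**Assumption 3.** After playing in round $t$, learner $j$ sees the whole function $f_t^j$. It then sends its neighbors a message of $B\ge1$ bits. The learners know $T$, share random bits, and have unlimited computation.

**Remark.** Assumption 3 is more generous than the usual feedback of one stochastic gradient, which only strengthens a lower bound. We call $B$ the bandwidth. Messages are counted in bits because one exact real number can encode an entire function.

Fix the network and a class of decision sets. We call $\boldsymbol\alpha\in\mathbb R_+^n$ *achievable* if there are a polynomial $\pi$, a constant $\kappa>0$, and an algorithm of bandwidth at most $\pi(dGT)$ such that

$$\sum_{j=1}^n\alpha_j\sum_{t=1}^Tf_t^j(\mathbf y)-\mathbb E\Big[\sum_{t=1}^Tf_t(\mathbf x_t^i)\Big]\le\pi(dG)\,T^{1-\kappa}\tag{1}$$

for every instance, learner $i$, and $\mathbf y\in\mathcal K$. A ratio $\alpha$ is achievable if the vector $\alpha\mathbf 1$ is. Our results are expressed through the function

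$$\Gamma_\nu(\mathbf w)=\max\Big\{\frac{1-\nu}{4}\sum_{j=1}^nw_j,\ \max_{j\in[n]}w_j\Big\},\qquad\mathbf w\in\mathbb R_+^n.$$

### 3.2 An Algorithm Based on the Reduction and Local Experts

The first term of $\Gamma_\nu$ comes from the inequality behind the reduction of Wan et al. (2026). Fix $\underline{\mathbf x}\in\mathcal K$ with $\|\underline{\mathbf x}\|_\infty=\nu$.

**Lemma 1** (Corollary 16 of Zhang et al., 2024). *Under Assumptions 1 and 2, define*
$$\nabla F_t^j(\mathbf x)=\int_0^1\frac{\nabla f_t^j\big(\underline{\mathbf x}+\frac z2(\mathbf x-\underline{\mathbf x})\big)}{8(1-z/2)^3}\,dz.$$
*Then, for all $\mathbf x,\mathbf y\in\mathcal K$,*
$$\langle\nabla F_t^j(\mathbf x),\mathbf y-\mathbf x\rangle\ge\frac{1-\nu}{4}f_t^j(\mathbf y)-f_t^j\Big(\frac{\mathbf x+\underline{\mathbf x}}2\Big).$$

The second term comes from following one learner. That learner runs the exponential weights algorithm (Hedge) on its own rewards over a finite net of $\mathcal K$. The rewards of the others are non-negative, so they can only help.

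A further copy of Hedge chooses among these $n+1$ strategies. To give messages time to cross the network, we split the rounds into $n$ threads by their residue modulo $n$, as in Weinberger and Ordentlich (2002). Each thread runs its own copy of Algorithm 1.

**Algorithm 1** (one thread).

1. Fix a minimum-size net $\mathcal N\subseteq\mathcal K$ of radius $1/(GT)$. All learners keep a common point $\hat{\mathbf x}\in\mathcal K$ and a common Hedge instance over $\{0,\dots,n\}$. Each learner also keeps a private Hedge instance over $\mathcal N$. Its first proposal is drawn with shared randomness.
2. In round $t$, let $\mathbf z_t^0=(\hat{\mathbf x}+\underline{\mathbf x})/2$, and let $\mathbf z_t^j$ be the proposal of learner $j$. Draw $l$ from the common instance with shared randomness. Every learner plays $\mathbf z_t^l$.
3. Learner $j$ feeds $f_t^j$ to its private instance and draws its next proposal. It floods the network with this proposal, the vector $\nabla F_t^j(\hat{\mathbf x})$, and the values $f_t^j(\mathbf z_t^0),\dots,f_t^j(\mathbf z_t^n)$. Gradient entries and values are rounded toward zero to multiples of $1/(dT)$.
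4. Before the next round of the thread, every learner updates $\hat{\mathbf x}$ by projected ascent along the sum of the rounded gradients. It also feeds the sums of the rounded values to the common instance.

**Theorem 1.** *Under Assumptions 1–3 and for $T\ge2$, Algorithm 1 with standard step sizes has bandwidth $O(n(d+n)\log(ndGT))$. For every learner $i$ and every $\mathbf y\in\mathcal K$, it ensures*
$$\mathbb E\Big[\sum_{t=1}^Tf_t(\mathbf x_t^i)\Big]\ge\Gamma_\nu\Big(\sum_{t=1}^Tf_t^1(\mathbf y),\dots,\sum_{t=1}^Tf_t^n(\mathbf y)\Big)-O\Big(n^{3/2}G\sqrt{dT\log(ndGT)}\Big).$$

**Remark.** Algorithm 1 is assembled from standard parts. Its private instances take exponential time, and we have not optimized its dependence on $n$. Its purpose is to identify the benchmark $\Gamma_\nu$, which we now show cannot be improved.

### 3.3 A Lower Bound Based on Set Disjointness

Suppose that $n\ge2$ players hold sets $X_1,\dots,X_n\subseteq[N]$. The sets are *uniquely intersecting* if one element lies in all of them and every other element lies in at most one.

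**Lemma 2** (Chakrabarti et al., 2003). *Suppose a randomized blackboard protocol distinguishes pairwise disjoint sets from uniquely intersecting sets with probability at least $2/3$. Then it writes $\Omega(N/(n\log n))$ bits in the worst case, even with shared randomness.*

We encode a set $X$ as a function on two groups of elements, $U$ and $V$. Let $u$ be the mass selected in $U$, and let $v$ be the fraction of $V$ left unselected. A typical solution earns about $uv$. Our decision set will force $v$ to be at most about $(1-\nu)(1-u)$, which limits this reward to about $(1-\nu)/4$.

Each index $s\in[N]$ names small sets $A_s\subseteq U$ and $C_s\subseteq V$. If $s\in X$, mass concentrated in $A_s$ is paid according to the unselected fraction of $C_s$ alone. Leaving this small set unselected is nearly free, so the reward can reach 1. If $s\notin X$, mass concentrated in $A_s$ is paid almost nothing. This second rule is what makes the bound exact for each $n$.

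The next lemma shows that one non-negative submodular function can follow exponentially many such rules. It is the core of the paper.

**Lemma 3.** *Let $1/\gamma$ be a sufficiently large integer, let $k\ge\gamma^{-3}$ be a multiple of $1/\gamma$, and put $N=\lfloor\exp(\gamma^{210}k/4)\rfloor$. Take disjoint sets $U,V$ with $|U|=2\gamma^{-105}k$ and $|V|=k$, and write*
$$u(S)=|S\cap U|/k,\qquad v(S)=|V\setminus S|/k.$$
*There are sets $S_1,\dots,S_N$ with $u(S_s)=1$ and $v(S_s)=\gamma$, and submodular functions $\phi_X:2^{U\cup V}\to[0,5/\gamma]$ indexed by $X\subseteq[N]$, with the following properties.*

*(a) If $s\in X$, then $\phi_X(S_s)\ge1$.*

*(b) For every $S$ with $u(S)\le2$, there are numbers $m_0,\dots,m_N\ge0$ with sum $u(S)$ such that, simultaneously for all $X$,*
$$\phi_X(S)\le m_0\,v(S)+\sum_{s\in X}m_s+13\gamma.$$

Now give learner $j$ a multiple of the multilinear extension of $\phi_{X_j}$. A common index yields a solution that is good for everybody. If the sets are disjoint, each mass $m_s$ with $s\ge1$ benefits at most one learner. This leads to our main theorem.

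**Theorem 2.** *There is an absolute constant $c$ with the following property. Let $n\ge2$, $\nu\in[0,1)$, $0<\epsilon\le(1-\nu)/2$, and $d\ge\epsilon^{-c}\log n$. Then there are a number $\lambda\ge\epsilon^c$ and a polytope $\mathcal K\subseteq[0,1]^d$ with $\min_{\mathbf x\in\mathcal K}\|\mathbf x\|_\infty=\nu$ for which the following holds.*

*Take any probability vector $\mathbf w\in\mathbb R_+^n$, any learner $i$, and any algorithm under Assumption 3 with $BT\le2^{\epsilon^cd}$. There are a point $\mathbf y\in\mathcal K$ and time-invariant functions $f_t^j=f^j$, satisfying Assumption 2 with $G=\sqrt d$, such that*
$$f^j(\mathbf y)\ge\lambda w_j\ \text{ for all }j,\qquad\mathbb E\Big[\sum_{t=1}^Tf_t(\mathbf x_t^i)\Big]\le\big(\Gamma_\nu(\mathbf w)+\epsilon\big)\lambda T.$$

**Remark.** The theorem holds on every network, including the complete graph. The polytope is the cube cut by two linear inequalities, and the functions are multilinear and $2d$-smooth. The theorem also covers centralized algorithms that consult a separate oracle for each $f^j$, since the learners can exchange the answers. Any kind of oracle is allowed, including one that maximizes $f^j$ exactly, provided its answers have polynomial length.

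Theorems 1 and 2 together determine all achievable guarantees.

**Corollary 1.** *Fix $n\ge2$ and $\nu\in[0,1)$, and consider all decision sets with $\min_{\mathbf x\in\mathcal K}\|\mathbf x\|_\infty=\nu$. A vector $\boldsymbol\alpha\in\mathbb R_+^n$ is achievable if and only if it is dominated by a convex combination of $\frac{1-\nu}4\mathbf 1,\mathbf e_1,\dots,\mathbf e_n$. In particular, the largest achievable ratio is*
$$\max\Big\{\frac{1-\nu}4,\ \frac1n\Big\}.$$

**Remark.** When $\mathbf 0\in\mathcal K$, the optimal ratio is $1/2$ for two learners, $1/3$ for three, and $1/4$ for four or more. From four learners onward, complete knowledge of the local functions and unlimited computation give no better ratio than one stochastic gradient per round.

Adding a linear term to the same functions handles downward-closed sets.

**Theorem 3.** *There is an absolute constant $c$ with the following property. Let $n\ge2$, $0<\epsilon\le1/2$, and $d\ge\epsilon^{-c}\log n$. There is a downward-closed polytope in $[0,1]^d$ on which, for every learner $i$ and every algorithm under Assumption 3 with $BT\le2^{\epsilon^cd}$, some time-invariant functions satisfying Assumption 2 with $G=\sqrt d$ force*
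$$\mathbb E\Big[\mathrm{Reg}\Big(T,i,\frac n{2n-1}+\epsilon\Big)\Big]\ge\epsilon^cT.$$

**Remark.** Theorem 4.2 of Aggarwal and Du (2026) is an analogue of Lemma 1 for downward-closed sets, with ratio $2\sqrt3-3$. Its played point does not depend on the function, and its vector field has entries of size $O(G)$. It can therefore replace Lemma 1 in Algorithm 1. The optimal ratio over downward-closed sets thus lies between $2\sqrt3-3$ and $n/(2n-1)$.

## 4 Conclusion

We determined the optimal ratio of non-monotone D-OCSM over general convex sets when communication is the only limited resource. The better of two simple strategies is optimal: reduce the problem to convex optimization, or follow one learner. For $n\ge4/(1-\nu)$, decentralization alone forces the factor $(1-\nu)/4$. We have not determined the exact ratio over downward-closed sets, and we have made no attempt to optimize the exponent $c$.

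## Appendix A. Analysis of Algorithm 1

### A.1 Proof of Theorem 1

A volume argument gives $\ln|\mathcal N|=O(d\log(dGT))$. Each packet in step 3 therefore has $O((d+n)\log(ndGT))$ bits, including its origin and round number. A learner forwards a packet once, in the round after first receiving it. New packets from a given origin arrive one per round, so a message contains at most $n$ packets. The network has diameter below $n$, so all packets arrive before the next round of their thread.

We use two standard bounds for a thread of $T'$ rounds. Hedge over $K$ experts with rewards in $[0,1]$ has expected regret at most $\sqrt{T'\ln K}$ (Cesa-Bianchi and Lugosi, 2006). Projected gradient ascent with gradient norms at most $G'$, on a set of diameter at most $D$, has regret at most $G'D\sqrt{T'}$ (Zinkevich, 2003). The sums below run over the rounds of the thread.

The proposals do not depend on the draws of the common Hedge instance. Its rewards lie in $[0,n]$ and have rounding error at most $n/T$. Hence, for each $l\in\{0,\dots,n\}$,

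$$\mathbb E\sum_tf_t(\mathbf x_t^i)\ge\mathbb E\sum_tf_t(\mathbf z_t^l)-n\sqrt{T'\ln(n+1)}-nT'/T.$$

The weights in Lemma 1 integrate to $3/8$, so the summed rounded gradient has norm at most $nG$. Rounding changes its inner product with $\mathbf y-\hat{\mathbf x}$ by at most $n/T$. Lemma 1 then gives

$$\sum_tf_t(\mathbf z_t^0)\ge\frac{1-\nu}4\sum_tf_t(\mathbf y)-nG\sqrt{dT'}-nT'/T.$$

For $j\ge1$, use $f_t\ge f_t^j$ and compare with the point of $\mathcal N$ nearest to $\mathbf y$. This gives

$$\mathbb E\sum_tf_t(\mathbf z_t^j)\ge\sum_tf_t^j(\mathbf y)-\sqrt{T'\ln|\mathcal N|}-T'/T.$$

For a fixed $l$, add these bounds over the $n$ threads, using $\sum\sqrt{T'}\le\sqrt{nT}$. Choosing the best $l$ proves the theorem. ∎

## Appendix B. Analysis of the Lower Bounds

This appendix derives the lower bounds from Lemma 3. We begin by turning a learning algorithm into a protocol.

**Lemma 4.** *Assign a non-negative multilinear function $f_X^j$ to every $j\in[n]$ and $X\subseteq[N]$. Suppose that $f=\sum_jf_{X_j}^j$ is always at most 1 on the cube, and that $\max_{\mathcal K}f\le\beta$ whenever the $X_j$ are pairwise disjoint. Let $\Delta\in(0,1)$. Suppose an algorithm, run with $f_t^j=f_{X_j}^j$, gives learner $i$ expected total reward at least $(\beta+\Delta)T$ on every uniquely intersecting input. Then*
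$$nBT+(d+n)\log(dn/\Delta)=\Omega(\Delta N/n^2).\tag{2}$$

*Proof.* The players simulate the algorithm on the blackboard using $nBT$ bits, and then choose a uniformly random round $t$. On a uniquely intersecting input, $f(\mathbf x_t^i)\ge\beta+\Delta/2$ with probability at least $\Delta/2$, because $f\le1$.

Player $i$ posts a grid point of the cube within $\ell_1$-distance $\Delta/10$ of $\mathbf x_t^i$. Every player then posts its own value at that point, to accuracy $\Delta/(10n)$. This costs $O((d+n)\log(dn/\Delta))$ bits. A multilinear function with values in $[0,1]$ has partial derivatives in $[-1,1]$. The posted values therefore sum to within $\Delta/5$ of $f(\mathbf x_t^i)$.

The players repeat this procedure $\lceil4/\Delta\rceil$ times and report an intersection if some sum exceeds $\beta+\Delta/4$. They never err on disjoint inputs. On uniquely intersecting inputs they err with probability at most $e^{-2}$. Lemma 2 now gives (2). ∎

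### B.1 Proof of Theorem 2

**The instance.** Set $1/\gamma=\lceil c_0/\epsilon\rceil$, where the absolute constant $c_0\ge30$ is large enough for Lemma 3. Let $k$ be the largest multiple of $1/\gamma$ with $(1+2\gamma^{-105})k\le d$. For large $c$, we have $k\ge\gamma^{105}d/6\ge\gamma^{-3}$, and so $\ln N=\Omega(\epsilon^{315}d)$.

Identify $U\cup V$ with a subset of $[d]$. The other coordinates appear in no function and no further constraint. For $\mathbf x\in[0,1]^d$, put

$$u(\mathbf x)=\frac1k\sum_{l\in U}x_l,\qquad v(\mathbf x)=1-\frac1k\sum_{l\in V}x_l.$$

Define

$$\mathcal K=\big\{\mathbf x\in[0,1]^d:\ u(\mathbf x)\le1,\ \ 1-v(\mathbf x)\ge\nu+(1-\nu-\gamma)\,u(\mathbf x)\big\}.$$

Since $\gamma\le1-\nu$, every point of $\mathcal K$ has average at least $\nu$ on $V$. Also $\nu\mathbf 1_V\in\mathcal K$, so $\min_{\mathcal K}\|\mathbf x\|_\infty=\nu$. Every indicator vector $\mathbf 1_{S_s}$ lies in $\mathcal K$.

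Let $\Phi_X$ be the multilinear extension of $\phi_X$, and set $\lambda=\gamma/6$ and $f_X^j=\lambda w_j\Phi_X$. The sum $f=\sum_jf_{X_j}^j$ is at most 1. Each $f_X^j$ has first derivatives in $[-1,1]$ and second derivatives in $[-2,0]$. It therefore satisfies Assumption 2 with $G=\sqrt d$ and is $2d$-smooth.

**Intersecting inputs.** If $s$ belongs to every $X_j$, then Lemma 3(a) gives $f_{X_j}^j(\mathbf y)\ge\lambda w_j$ for all $j$ at $\mathbf y=\mathbf 1_{S_s}$.

**Disjoint inputs.** Let $w^*=\max_jw_j$. Each index belongs to at most one $X_j$. For $u(S)\le2$, Lemma 3(b) therefore yields

$$\sum_jw_j\phi_{X_j}(S)\le m_0v(S)+w^*\big(u(S)-m_0\big)+13\gamma\le u(S)\max\{v(S),w^*\}+13\gamma.$$

Take any $\mathbf x$ with $u(\mathbf x)\le1$, and draw $S$ as in the multilinear extension. The variables $u(S)$ and $v(S)$ are independent. They have means $u(\mathbf x)$ and $v(\mathbf x)$, and variances at most $1/k$. Consequently $\Pr(u(S)>2)\le1/k$ and $\mathbb E|v(S)-v(\mathbf x)|\le k^{-1/2}$. Since $k^{-1/2}+5/(\gamma k)\le\gamma$, taking expectations gives

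$$\sum_jw_j\Phi_{X_j}(\mathbf x)\le u(\mathbf x)\max\{v(\mathbf x),w^*\}+14\gamma.\tag{3}$$

On $\mathcal K$ we have $v\le(1-\nu)(1-u)+\gamma$, and hence $uv\le(1-\nu)/4+\gamma$. It follows that

$$\max_{\mathcal K}f\le\lambda\big(\Gamma_\nu(\mathbf w)+15\gamma\big)\le\lambda\big(\Gamma_\nu(\mathbf w)+\epsilon/2\big).$$

**Conclusion.** Apply Lemma 4 with $\beta=\lambda(\Gamma_\nu(\mathbf w)+\epsilon/2)$ and $\Delta=\lambda\epsilon/4$. By hypothesis, both $\log(BT)$ and $\log n$ are at most $\epsilon^cd$, and $1/\epsilon\le d$. So (2) would imply $\ln N=O(\epsilon^cd+\log d)$.

For a large absolute constant $c$, this contradicts $\ln N=\Omega(\epsilon^{315}d)$. Indeed, $\epsilon^c\le2^{315-c}\epsilon^{315}$, while $\epsilon^{315}d\ge\sqrt d$ and $d\ge2^c$. Hence on some uniquely intersecting input the expected reward is below $(\beta+\Delta)T\le(\Gamma_\nu(\mathbf w)+\epsilon)\lambda T$. Finally, $\lambda\ge\epsilon^c$ for large $c$. ∎

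### B.2 Proof of Corollary 1

Let $\mathcal D\subseteq\mathbb R^n$ consist of the vectors dominated by a convex combination of $\frac{1-\nu}4\mathbf 1,\mathbf e_1,\dots,\mathbf e_n$. This set is closed and convex, and its support function on $\mathbb R_+^n$ is $\Gamma_\nu$. By Theorem 1, every non-negative vector in $\mathcal D$ is achievable.

If $\boldsymbol\alpha\notin\mathcal D$, separate it from $\mathcal D$ by a hyperplane. The normal is non-negative, because $\mathcal D$ is closed under decreasing coordinates. So there are a probability vector $\mathbf w$ and a number $0<\epsilon\le(1-\nu)/2$ with $\langle\boldsymbol\alpha,\mathbf w\rangle\ge\Gamma_\nu(\mathbf w)+2\epsilon$.

Suppose that $\boldsymbol\alpha$ were achievable, and take $G=\sqrt d$. Choose $T$ polynomial in $d$ such that $\pi(dG)T^{-\kappa}<\epsilon^{c+1}$. Then $BT$ is polynomial in $d$, so Theorem 2 applies for large $d$. It makes the left side of (1) at least $\epsilon\lambda T\ge\epsilon^{c+1}T$, a contradiction.

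For the last claim, $\mathcal D$ contains both $\frac{1-\nu}4\mathbf 1$ and $\frac1n\mathbf 1$. Conversely, $\alpha\mathbf 1\in\mathcal D$ implies $\alpha\le\Gamma_\nu(\mathbf 1/n)=\max\{(1-\nu)/4,1/n\}$. ∎

### B.3 Proof of Theorem 3

Keep $\gamma,k,\lambda$ from Section B.1. Use the downward-closed set $\{\mathbf x\in[0,1]^d:u(\mathbf x)\le1\}$ and the functions

$$f_X^j(\mathbf x)=\frac\lambda n\Big(\Phi_X(\mathbf x)+\Big(1-\frac1n\Big)\big(1-v(\mathbf x)\big)\Big).$$

They are again non-negative, multilinear and DR-submodular, and their sum $f$ is at most 1. On disjoint inputs, (3) with uniform weights gives

$$f/\lambda\le\max\{v,1/n\}+(1-1/n)(1-v)+14\gamma\le1+14\gamma.$$

On intersecting inputs, $\max f\ge\lambda(2-1/n-\gamma)$, and hence $(\frac n{2n-1}+\epsilon)\max f\ge\lambda(1-\gamma+\epsilon)$.

As in Section B.1, inequality (2) fails for $\Delta=\lambda\epsilon/4$. By Lemma 4, on some intersecting input the expected reward is below $\lambda(1+14\gamma+\epsilon/4)T$. Since $15\gamma\le\epsilon/2$, the expected regret on this input is at least $\lambda\epsilon T/4\ge\epsilon^cT$. ∎

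## Appendix C. Proof of Lemma 3

We first build a smooth function that has the desired values and is almost submodular. We then make it exactly submodular on a bounded region, and finally extend it to all sets. Throughout,

$$M=5\gamma^{-2},\qquad r_0=2\gamma^{-3},\qquad\tau=\gamma^{18},\qquad r=\gamma^{-21},\qquad\delta=\gamma^{105}.$$

The notation $O(\cdot)$ hides only absolute constants, and $\gamma$ is small relative to them.

### C.1 The Set System

Identify $U$ with $[k]\times[2/\delta]$ and $V$ with $[\gamma k]\times[1/\gamma]$. For $s\in[N]$, let $A_s\subseteq U$ and $C_s\subseteq V$ be the graphs of independent uniformly random maps from the first factor to the second. Then $|A_s|=k$ and $|C_s|=\gamma k$. For $s\ne t$, Hoeffding's inequality shows that each of the bounds

$$|A_s\cap A_t|\le\delta k,\qquad|C_s\cap C_t|\le(1+\gamma^2/2)\gamma^2k\tag{4}$$

fails with probability at most $e^{-\delta^2k/2}$. Since $N(N-1)e^{-\delta^2k/2}<1$, we can fix sets that satisfy (4) for all pairs. Put $S_s=A_s\cup(V\setminus C_s)$.

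Write a point as $\mathbf x=(\mathbf a,\mathbf b)\in[0,1]^U\times[0,1]^V$. For a set $E$ of coordinates, let $\mathbf x(E)=\frac1k\sum_{i\in E}x_i$. We use scaled derivatives $D_i=k\,\partial/\partial x_i$, so that $D_i\mathbf x(E)=\mathbb 1[i\in E]$. Define

$$u_s=\mathbf a(A_s),\qquad v_s=1-\mathbf b(C_s)/\gamma,\qquad v_0=1-\mathbf b(V).$$

All of these lie in $[0,1]$. Let $\Omega$ be the region where $\mathbf a(U)\le2M$. At a given point, we use three terms.

- An index $s$ is *loaded* if $u_s\ge\tau/2$.
- An index $s$ is *open* if $v_s\ge v_0+\gamma$.
- An element $i\in U$ is *crowded* if $i\in A_s\cap A_t$ for some $s\ne t$ with $u_s,u_t\ge\tau$.

Fix a smooth non-decreasing function $\sigma$ that equals 0 on $(-\infty,1]$ and 1 on $[2,\infty)$. Let $\theta(z)=\sigma(z/\tau)$ and $\Theta(z)=\int_0^z\theta$. Then $0\le\theta'=O(1/\tau)$ and $|\theta''|=O(1/\tau^2)$. For $z\ge0$,

$$z-2\tau\le\Theta(z)\le\max\{z-\tau,0\},\qquad0\le z\theta(z)-\Theta(z)\le2\tau,\qquad z(1-\theta(z))\le2\tau.\tag{5}$$

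The masses in Lemma 3(b) will be

$$m_s=\Theta(u_s)\quad(s\in[N]),\qquad m_0=\mathbf a(U)-\sum_{s=1}^Nm_s.$$

They do not depend on $X$.

**Lemma 5.** *At every point of $\Omega$, at most $r_0$ indices are open, fewer than $r$ are loaded, and $m_0\ge0$.*

*Proof.* On $\mathbb R^V$, use the standard inner product divided by $k$, and let $\chi_s=\mathbf 1_{C_s}/\gamma-\mathbf 1$. Then $\langle\mathbf 1-\mathbf b,\chi_s\rangle=v_s-v_0$ and $\langle\chi_s,\chi_s\rangle\le1/\gamma$. By (4), $\langle\chi_s,\chi_t\rangle\le\gamma^2/2$ for $s\ne t$. If $L$ indices are open, Cauchy–Schwarz gives

$$L^2\gamma^2\le\Big\|\sum_{s\text{ open}}\chi_s\Big\|^2\le\frac L\gamma+\frac{L^2\gamma^2}2.$$

Hence $L\le r_0$.

For any set $J$ of at most $r$ indices, inclusion–exclusion and (4) give

$$\sum_{s\in J}u_s\le\mathbf a(U)+r^2\delta\le\mathbf a(U)+\tau.\tag{6}$$

Since $r\tau/2=\gamma^{-3}/2>2M+\tau$, there cannot be $r$ loaded indices.

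Finally, let $J=\{s:u_s>\tau\}$, so that $m_s=0$ for every $s\in[N]\setminus J$. If $J$ is empty, then $m_0=\mathbf a(U)$. Otherwise, (5) and (6) give $\sum_{s\ge1}m_s\le\mathbf a(U)+\tau-|J|\tau\le\mathbf a(U)$. ∎

### C.2 An Almost Submodular Function

Fix $X\subseteq[N]$. Let $p_s=v_s$ for $s\in X$, and $p_s=0$ otherwise. This is the marginal value that mass concentrated in $A_s$ should have.

Submodularity allows marginal values to fall as mass is added, but not to rise. We therefore start each element at a smoothed maximum of the values it may later need. For $J\subseteq[N]$, define

$$\mu_J(\mathbf b)=2\gamma+\mathbb E\max\big(\{v_0\}\cup\{v_s-\xi_s:s\in J\cap X\}\big),$$

where the $\xi_s\in[\gamma,2\gamma]$ are independent with distribution function $\sigma(\cdot/\gamma)$.

**Lemma 6.** *The functions $\mu_J$ are smooth and have the following properties.*

*(i) If $J\subseteq J'$, then $v_0+2\gamma=\mu_\emptyset\le\mu_J\le\mu_{J'}\le1+2\gamma$. Also $\mu_{\{s\}}\ge p_s$.*

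*(ii) If $s$ is not open at $\mathbf b$, then $\mu_J=\mu_{J\setminus\{s\}}$ near $\mathbf b$.*

*(iii) For $l,l'\in V$, both $D_l\mu_J$ and $D_lp_s$ lie in $[-1/\gamma,0]$, and $|D_lD_{l'}\mu_J|=O(\gamma^{-10})$.*

*Proof.* Parts (i) and (ii) follow from $\gamma\le\xi_s\le2\gamma$. The first-derivative bounds hold because $v_0$ and every $v_s$ have scaled slopes in $[-1/\gamma,0]$. Integrating the tail of the maximum gives

$$\mu_J=2\gamma+v_0+\int_0^1\Big[1-\prod_{s\in J\cap X}\Big(1-\sigma\Big(\frac{v_s-v_0-z}\gamma\Big)\Big)\Big]dz,$$

which is smooth. By Lemma 5, near any point at most $r_0$ of the factors differ from 1. Each factor lies in $[0,1]$, and has first and second scaled derivatives $O(\gamma^{-2})$ and $O(\gamma^{-4})$. The second derivatives of $\mu_J$ are therefore $O(r_0^2\gamma^{-4})=O(\gamma^{-10})$. ∎

For $i\in U$, let $I(i)=\{s:i\in A_s\}$. Abbreviate $\mu_i=\mu_{I(i)}$ and $q_s=\mu_{\{s\}}$. Write $\theta_s,\theta_s',\theta_s''$ for the values of $\theta,\theta',\theta''$ at $u_s$. Define

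$$W=\frac1k\sum_{i\in U}a_i\mu_i-\sum_{s=1}^Nm_s(q_s-p_s)-\sum_{s=1}^N\theta_sE_s,\qquad E_s=\frac1k\sum_{i\in A_s}a_i(\mu_i-q_s).\tag{7}$$

The last two sums lower the marginal value of an element $i\in A_s$ from $\mu_i$ to $p_s$ as $u_s$ grows from $\tau$ to $2\tau$. Note that $W(\mathbf 0,\mathbf b)=0$.

**Lemma 7.** *On $\Omega$, the following hold for all $i,j\in U$ and $l,l'\in V$.*

*(i) $\big|W-m_0(v_0+2\gamma)-\sum_{s\in X}m_sv_s\big|\le10\gamma^{15}$.*

*(ii) $D_lW\ge-\mathbf a(U)/\gamma-1$ and $D_lD_{l'}W\le O(\gamma^5)$.*

*(iii) $D_iW\ge-2r\,\mathbb 1[i\text{ crowded}]-O(\gamma^5)$.*

*(iv) $D_jD_iW\le O(\gamma^5)$.*

*(v) $D_lD_iW\le(r/\gamma)\,\mathbb 1[i\text{ crowded}]+O(\gamma^5)$.*

*Proof.* Put $\omega_i=1-\sum_{s\in I(i)}\theta_s$ and $\zeta_s=u_s\theta_s-m_s$. We always have $\omega_i\ge-r$, and $\omega_i\ge0$ unless $i$ is crowded. By (5), $0\le\zeta_s\le2\tau$.

*Parts (i) and (ii).* Substituting $E_s$ into (7) gives

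$$W=\frac1k\sum_ia_i\omega_i\mu_i+\sum_s\zeta_sq_s+\sum_sm_sp_s.$$

Since $\frac1k\sum_ia_i\omega_i+\sum_s\zeta_s=m_0$, this can be written as

$$W=m_0\mu_\emptyset+\sum_sm_sp_s+Z,\qquad Z=\frac1k\sum_ia_i\omega_i(\mu_i-\mu_\emptyset)+\sum_s\zeta_s(q_s-\mu_\emptyset).\tag{8}$$

By Lemma 6(ii), near a given $\mathbf b$ only the open indices $s$, and the elements of their sets $A_s$, contribute to $Z$. For $i\in A_s$,

$$|\omega_i|\le1-\theta_s+\#\{t\ne s:\ t\text{ is loaded and }i\in A_t\}.$$

Hence $\frac1k\sum_{i\in A_s}a_i|\omega_i|\le u_s(1-\theta_s)+r\delta\le3\tau$.

The contributing coefficients $a_i\omega_i/k$ and $\zeta_s$ thus have total absolute value at most $5r_0\tau=10\gamma^{15}$. They do not depend on $\mathbf b$, so Lemma 6 gives

$$|Z|\le10\gamma^{15},\qquad|D_lZ|\le10\gamma^{14},\qquad|D_lD_{l'}Z|=O(\gamma^5).$$

The remaining part of $W$ in (8) is affine in $\mathbf b$. Its scaled slopes are at least $-\mathbf a(U)/\gamma$, because the masses are non-negative and sum to $\mathbf a(U)$. This proves (i) and (ii).

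*Parts (iii)–(v).* For $i\in A_s$, the difference $\mu_i-q_s$ vanishes near $\mathbf b$ unless $i\in A_t$ for some open $t\ne s$. By (4), there are at most $r_0\delta k$ such elements. Therefore

$$0\le E_s\le r_0\delta,\qquad|D_lE_s|\le r_0\delta/\gamma.$$

Only loaded indices have nonzero $\theta_s'$ or $\theta_s''$. So each of the sums $\sum_s\theta_s'E_s$, $\sum_s|\theta_s''|E_s$, and $\sum_s\theta_s'|D_lE_s|$ is $O(rr_0\delta/\tau^2)=O(\gamma^5)$.

Differentiating (7) gives

$$D_iW=\omega_i\mu_i+\sum_{s\in I(i)}\big(\theta_sp_s-\theta_s'E_s\big),$$

$$D_jD_iW=-\sum_{s\in I(i)\cap I(j)}\big(\theta_s'(\mu_i-p_s)+\theta_s'(\mu_j-q_s)+\theta_s''E_s\big),$$

$$D_lD_iW=\omega_iD_l\mu_i+\sum_{s\in I(i)}\big(\theta_sD_lp_s-\theta_s'D_lE_s\big).$$

The first identity gives (iii), since $0\le\mu_i\le2$ and $p_s\ge0$. The second gives (iv), since $\mu_i,\mu_j\ge q_s\ge p_s$ for $s\in I(i)\cap I(j)$. The third gives (v) by Lemma 6(iii). ∎

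### C.3 Exact Submodularity on a Bounded Region

By Lemma 7, large positive second derivatives occur only at crowded elements. These elements have tiny total mass, so we can penalize them heavily at almost no cost in value. Define

$$R=\frac r\gamma\,\mathbf b(V)\sum_{s<t}\theta(2u_s)\,\theta(2u_t)\,\mathbf a(A_s\cap A_t).$$

On $\Omega$, only pairs of loaded indices contribute to $R$ or its derivatives, and there are at most $r^2$ such pairs. For $i,j\in U$ and $l,l'\in V$, we obtain three facts.

- We have $0\le R\le r^3\delta/\gamma=O(\gamma^5)$ and $D_lD_{l'}R=0$.
- We have $D_lD_iR\ge(r/\gamma)\,\mathbb 1[i\text{ crowded}]$. Indeed, every term in the product rule is non-negative, and a pair that makes $i$ crowded has $\theta(2u_s)=\theta(2u_t)=1$.
- We have $D_jD_iR\ge-O(r^3\delta/(\gamma\tau^2))=-O(\gamma^5)$. Indeed, only terms containing $\theta''$ can be negative, and each of them keeps the factor $\mathbf a(A_s\cap A_t)\le\delta$.

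Now let $\psi(z)=2\gamma z-\gamma^4z^2$, and set

$$H=W+\frac3\gamma\,\mathbf b(V),\qquad g=H-R+\psi\big(\mathbf x(U\cup V)\big).$$

The last term adds $-2\gamma^4$ to every scaled second derivative. By Lemma 7 and the facts above, every scaled second derivative of $g$ on $\Omega$ is at most $O(\gamma^5)-2\gamma^4<0$.

The region $\Omega$ is downward-closed. Integrating the mixed derivatives therefore gives

$$g(\mathbf 1_Y)+g(\mathbf 1_{Y'})\ge g(\mathbf 1_{Y\cup Y'})+g(\mathbf 1_{Y\cap Y'})\qquad\text{whenever }u(Y\cup Y')\le2M.\tag{9}$$

We also need an approximate form of monotonicity in $\mathbf a$. Let $\mathbf a\le\mathbf a'$ with $\mathbf a'(U)\le2M$. An element that is crowded somewhere on the segment from $\mathbf a$ to $\mathbf a'$ is also crowded at $\mathbf a'$. There are at most $r^2\delta k$ such elements. Integrating Lemma 7(iii) along the segment gives

$$H(\mathbf a',\mathbf b)-H(\mathbf a,\mathbf b)\ge-2r^3\delta-O(M\gamma^5)=-O(\gamma^3).$$

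Since $\psi(z)\ge\gamma z$ on $[0,2M+1]$, it follows that

$$g(\mathbf a',\mathbf b)\ge H(\mathbf a,\mathbf b)+\gamma\,\mathbf a'(U)-\gamma.\tag{10}$$

### C.4 Extension to All Sets

Capping a non-monotone function can destroy submodularity. We therefore first pass to a monotone function by minimizing over supersets, a standard operation (Lovász, 1983). We cap that function, and then remove the linear term that was added to $W$. Let $P=4/\gamma$, and define

$$h(S)=\min\Big(\{P\}\cup\{g(\mathbf 1_Y):Y\supseteq S,\ u(Y)\le M\}\Big),\qquad\phi_X(S)=h(S)-\frac3\gamma\cdot\frac{|S\cap V|}k+2\gamma.$$

**Submodularity.** The function $h$ is monotone by definition. If $M<u(Y)\le2M$, then (10) with $\mathbf a=\mathbf 0$ gives $g(\mathbf 1_Y)\ge\gamma M-\gamma\ge P$. Hence

$$h(S)\le g(\mathbf 1_Y)\qquad\text{for all }Y\supseteq S\text{ with }u(Y)\le2M.\tag{11}$$

Take any $S,S'$. If $h(S)=P$, then $h(S\cup S')\le h(S)$ and $h(S\cap S')\le h(S')$, which gives the submodular inequality. The case $h(S')=P$ is symmetric.

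Otherwise, let $Y$ and $Y'$ attain the two minima. Then $u(Y\cup Y')\le2M$, so (9) and (11) give

$$h(S)+h(S')\ge g(\mathbf 1_{Y\cup Y'})+g(\mathbf 1_{Y\cap Y'})\ge h(S\cup S')+h(S\cap S').$$

Thus $h$ is submodular, and so is $\phi_X$.

**Values on small sets.** Suppose $u(S)\le2$, and write $\mathbf 1_S=(\mathbf a,\mathbf b)$. By Lemma 7(ii), $H(\mathbf a,\cdot)$ is non-decreasing. For any $Y$ in the definition of $h(S)$, write $\mathbf 1_Y=(\mathbf a',\mathbf b')$. Then (10) gives

$$g(\mathbf a',\mathbf b')\ge H(\mathbf a,\mathbf b')-\gamma\ge H(\mathbf a,\mathbf b)-\gamma.$$

By Lemma 7(i), we also have $H(\mathbf a,\mathbf b)\le3+3/\gamma\le P$. So $h(S)\ge H(\mathbf 1_S)-\gamma$.

In the other direction, $h(S)\le g(\mathbf 1_S)\le H(\mathbf 1_S)+6\gamma$, because $R\ge0$ and $\psi\le6\gamma$ on $[0,3]$. Therefore

$$W(\mathbf 1_S)+\gamma\le\phi_X(S)\le W(\mathbf 1_S)+8\gamma\qquad\text{whenever }u(S)\le2.\tag{12}$$

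**Range.** For any $S$, monotonicity of $h$ gives $\phi_X(S)\ge\phi_X(S\cap V)$. The latter is positive by (12), since $W(\mathbf 0,\mathbf b)=0$. Also $\phi_X\le P+2\gamma\le5/\gamma$.

**Property (a).** At $\mathbf 1_{S_s}$ we have $u_s=v_s=1$, so $m_s\ge1-2\tau$. If $s\in X$, Lemma 7(i) gives $W\ge1-2\tau-10\gamma^{15}\ge1-\gamma$. By (12), $\phi_X(S_s)\ge1$.

**Property (b).** Let $u(S)\le2$. By Lemma 5, the masses at $\mathbf 1_S$ are non-negative. They sum to $u(S)$ and do not depend on $X$. Using (12), Lemma 7(i), $m_0\le2$, and $v_s\le1$, we get

$$\phi_X(S)\le m_0\big(v(S)+2\gamma\big)+\sum_{s\in X}m_s+9\gamma\le m_0\,v(S)+\sum_{s\in X}m_s+13\gamma.$$

This completes the proof of Lemma 3. ∎
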